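# Networks of Hebbian networks at extensive load: *one layer at a time*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hopfield networks that store the same patterns and repel each other can split a mixture of patterns into its constituents. The evidence comes from low-load self-consistency equations and from simulations with few layers, and recent work has turned to higher-order couplings in order to reach a linear load. We prove that pairwise couplings suffice, provided the layers begin their Glauber dynamics one after another. In an explicit temperature window, $L$ layers of $N$ neurons disentangle the majority mixture of any $L$ out of $K\le cN/L^4$ stored patterns. The bound becomes $K\le cN/L^3$ if waiting layers are disconnected, and $L$ may then be of order $N^{1/4}$. The time needed is polynomial in $N$, and at fixed $L$ the failure probability is exponentially small. Without repulsion, the success probability is at most $L!/L^L$.

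## 1 Introduction

According to Anderson's *more is different* [1], an assembly can have properties that none of its parts has. Agliari, Alessandrelli, Barra, Centonze and Ricci-Tersenghi [2] tested this idea on Hopfield networks [3]. They took $L$ such networks, called layers, storing the same $K$ random patterns on $N$ neurons. They coupled the layers by repulsive Hebbian interactions and initialized each in the majority vote of $L$ patterns. For suitable parameters, every layer ends up on a different constituent of the vote. This task is called *pattern disentanglement*.

The conditions for disentanglement in [2] rest on stability calculations, on replica-symmetric equations solved numerically at load $K/N=0$, and on simulations with $L=3$ and $L=5$. Later work applied the architecture to pattern reconstruction [4] and proved a fixed-point theorem for its training [5]. In [6] the pairwise network is reported to fail at linear load, and dense couplings are introduced to reach that regime. Mixtures in a single network have been constructed rigorously in [7]. We know of no published proof that the Glauber dynamics of the pairwise assembly disentangles at positive load.

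Here we give such a proof. We keep the cost function and the initial condition of [2], and we delay the start of each layer. The result goes beyond [2] in three respects.

- **Load.** The number of patterns is proportional to $N$, and one realization of the dataset works for all $\binom KL$ mixtures.
- **Size of the mixture.** Every $L\ge2$ is allowed, odd or even, and $L$ may grow as a power of $N$.
- **Reliability.** The stochastic dynamics at finite $N$ retrieves all the constituents, without repetitions. At fixed $L$ it fails with exponentially small probability.

The result also has restrictions. We work at weak coupling and at inverse temperature $1<\beta<1.14\ldots$, and we obtain overlaps close to one by a final noiseless update. Our time bound is linear in $N$ at fixed $L$, whereas the simulations of [2] suggest logarithmic growth. We make no claim about layers that all start together.

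Several ingredients have precedents. Retrieving patterns one at a time while penalizing those already found is the idea of the decimation scheme of Camilli and Mézard [8]. In our setting no coupling is rewritten, and a weak fixed repulsion does the work. The instability of mixtures near the critical temperature goes back to Amit, Gutfreund and Sompolinsky [9]. Uniform estimates on the Hopfield landscape at small load go back to Bovier and Gayrard [10].

The main difficulty is that the input is symmetric in its constituents. The symmetry must be broken by fluctuations of order $N^{-1/2}$, while the crosstalk of the other patterns is of order one. We deal with this through a spectral estimate. It combines the Hubbard–Stratonovich decomposition, as used by Bauerschmidt and Bodineau [11], with the ground-state transformation familiar from diffusions near saddles [12]. Reversibility is used for a related purpose in [13].

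Sec. 2 fixes the model and Sec. 3 reduces its dynamics to a perturbed differential equation. Sec. 4 states the theorem and derives it from two stability estimates. Sec. 5 lists open questions. The lemmas are proved in Appendices A–D.

## 2 Definitions

Let $2\le L\le K$. The patterns $\xi^1,\dots,\xi^K\in\{-1,+1\}^N$ have independent Rademacher entries. We write $\xi_i=(\xi_i^\mu)_{\mu\le K}$ and $\gamma=K/N$. In $\mathbb R^K$, $|\cdot|$ is the Euclidean norm, $e_\mu$ are the basis vectors, and $\mathbf 1_S=\sum_{\mu\in S}e_\mu$. The vector of Mattis magnetizations of $\sigma\in\{-1,+1\}^N$ is $m(\sigma)=N^{-1}\sum_i\xi_i\sigma_i$.

The layers are $\sigma^1,\dots,\sigma^L$, and $m^a=m(\sigma^a)$. Given an input $h\in\{-1,+1\}^N$, the cost function, normalized as in [2, App. A], is

$$\mathcal H=-\frac N2\sum_a|m^a|^2+\frac{\lambda N}{2}\sum_{a\ne b}m^a\cdot m^b-H\sum_a h\cdot\sigma^a. \tag{2.1}$$

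The local field $\tilde h_i^a$ is given by

$$\psi^a=-\lambda\sum_{b\neq a}m^b,\qquad u^a=m^a+\psi^a,\qquad \tilde h_i^a=\xi_i\cdot u^a-\gamma\sigma_i^a+Hh_i. \tag{2.2}$$

The term $-\gamma\sigma_i^a$ removes the self-coupling.

**Dynamics.** Fix onset times $0\le t_1<\dots<t_L$. Layer $a$ equals $h$ until time $t_a$. From then on, each of its neurons is resampled at rate one, with conditional mean $\tanh(\beta\tilde h_i^a)$. Thus all layers that have started evolve together by the heat-bath dynamics of (2.1), and one time unit is one sweep.

We treat two variants at once.

- For $w=1$, all layers enter the sums in (2.1)–(2.2) at all times. This is the network of [2].
- For $w=0$, layer $a$ enters these sums only from time $t_a$ on.

We put $\bar\lambda=\lambda L^{w/2}$.

**Working region.** Let $m_*$ be the positive solution of $m=\tanh(\beta m)$. We assume

$$1<\beta<\beta_*:=\sqrt3\,\operatorname{artanh}(1/\sqrt3)=1.1405\ldots, \tag{2.3}$$

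which is equivalent to $0<m_*^2<1/3$. For a small $\delta>0$ we set $\varepsilon=\delta\lambda$ and require

$$0<\bar\lambda\le\delta L^{-3/2},\qquad 0\le H\le\varepsilon,\qquad K\le\delta\varepsilon^2N. \tag{2.4}$$

**Inputs.** Fix $r\in(0,1/2]$, and let $S$ be a set of $L$ pattern indices. We call $h$ *balanced on $S$* if

$$|m(h)-p\mathbf 1_S|\le\varepsilon\quad\text{for some }p\in[r/\sqrt L,\,1/\sqrt L]. \tag{2.5}$$

The main example is the spurious state $h^S=\operatorname{sign}(\sum_{\mu\in S}\xi^\mu)$, with $\operatorname{sign}0=1$.

Throughout, (2.3) and (2.4) are in force. Positive constants $c,C$ may change from line to line. They depend only on $\beta$ and $r$, and in particular not on $\delta$, which is taken sufficiently small in terms of them. Time derivatives are right derivatives.

## 3 Macroscopic description

For $\xi$ uniform on $\{-1,+1\}^K$, define the mean-field map and its empirical version by

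$$F(z)=\mathbb E[\xi\tanh(\beta\xi\cdot z)],\qquad F_N(z)=\frac1N\sum_i\xi_i\tanh(\beta\xi_i\cdot z).$$

Write $v_{\mu\nu}=(e_\mu-e_\nu)/\sqrt2$. The constants in the first lemma do not depend on $K$.

**Lemma 1.** There are $\omega,c_1\in(0,1)$ and $\rho\in(0,m_*]$, depending only on $\beta$, such that $m_*+\rho<1$ and the following hold.

(a) We have $\|DF\|\le\beta$ and $|F(z)|\le\tanh(\beta|z|)$. Moreover $F_\mu(z)=\chi_\mu(z)z_\mu$, where $\chi_\mu$ is continuous and positive, and

$$\chi_\mu(z)\ge\frac{\tanh(\beta z_\mu)}{z_\mu}-\beta^3(|z|^2-z_\mu^2)\ge\beta-\beta^3|z|^2.$$

(b) We have $F(m_*e_\mu)=m_*e_\mu$, and $\|DF(z)\|\le1-\omega$ for $|z-m_*e_\mu|\le\rho$.

(c) If $|z|\le m_*+\rho$ and $|z_\mu|\ge|z_\nu|$, then

$$\chi_\mu(z)-\chi_\nu(z)\ge c_1(z_\mu^2-z_\nu^2).$$

(d) If $|z|\le m_*+\rho$, $\mu\ne\nu$ and $z_\mu,z_\nu>0$, then

$$v_{\mu\nu}\cdot DF(z)v_{\mu\nu}\ge\frac{F_\mu(z)+F_\nu(z)}{z_\mu+z_\nu}+2c_1z_\mu z_\nu-(z_\mu-z_\nu)^2.$$

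Part (c) says that larger magnetizations are amplified more strongly. Part (d) will show that a tie between two of them is unstable.

The next lemma contains everything we need from the dataset.

**Lemma 2.** There is an event $\mathcal G$, of probability at least $1-Ce^{-c\varepsilon^2N}$, on which

$$\sum_i(\xi_i\cdot v)^2\le2N|v|^2\quad\text{for all }v, \tag{3.1}$$

$$\sup_{|z|\le3}|F_N(z)-F(z)|\le\varepsilon,\qquad \max_{\mu\ne\nu}\sup_{|z|\le3}\big|v_{\mu\nu}\cdot(DF_N-DF)(z)v_{\mu\nu}\big|\le\varepsilon, \tag{3.2}$$

and $h^S$ is balanced on $S$ for every $S$ of size $L$.

By duality, (3.1) gives

$$\Big|N^{-1}\sum_i\xi_iy_i\Big|\le\sqrt{2/N}\,|y|\qquad(y\in\mathbb R^N). \tag{3.3}$$

In particular $|m^a|\le\sqrt2$ and $|u^a|\le3$ in every configuration.

To remove the thermal jumps, define $x^a(t)$ for $t\ge t_a$ by

$$\dot x^a=-x^a+\frac1N\sum_i\xi_i\tanh(\beta\tilde h_i^a),\qquad x^a(t_a)=m(h).$$

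Since $\gamma,H\le\varepsilon$, the bounds (3.2) and (3.3) show that, on $\mathcal G$,

$$|\dot x^a+x^a-F(u^a)|\le5\varepsilon. \tag{3.4}$$

**Lemma 3.** Fix patterns in $\mathcal G$, an input, onset times and $t_{\max}\ge1$. With probability at least $1-CNt_{\max}e^{-c\varepsilon^2N}$,

$$|m^a(t)-x^a(t)|\le\varepsilon\quad\text{for all }a\text{ and all }t\in[t_a,t_{\max}]. \tag{3.5}$$

## 4 Disentangling spurious states

**Theorem.** Fix $\beta\in(1,\beta_*)$ and $r\in(0,1/2]$. There are $\delta_0,c,C>0$, depending only on $\beta$ and $r$, with the following property. Let $\delta\le\delta_0$ and $w\in\{0,1\}$, assume (2.4), and put $\tau=CL^2N$. Then, with probability at least $1-Ce^{-c\varepsilon^2N}$, the patterns satisfy (i) and (ii) for every set $S$ of $L$ indices.

(i) The spurious state $h^S$ is balanced on $S$.

(ii) Let $h$ be any input balanced on $S$. Suppose that $t_{a+1}-t_a\ge\tau$ for $a<L$, and let $t_{\max}\ge t_L+\tau$. With probability at least $1-CNt_{\max}e^{-c\varepsilon^2N}$ over the dynamics, there is an enumeration $\mu_1,\dots,\mu_L$ of $S$ such that, for all $a$ and all $t\in[t_a+\tau,t_{\max}]$,

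$$|m^a(t)-m_*e_{\mu_a}|\le C\bar\lambda\sqrt L\le\frac{C\delta}{L}, \tag{4.1}$$

$$\frac1N\#\{i:\ \xi_i^{\mu_a}\tilde h_i^a(t)\le0\}\le C\bar\lambda^2L\le\frac{C\delta^2}{L^2}. \tag{4.2}$$

By (4.2), one noiseless parallel update gives every layer an overlap of at least $1-2C\delta^2/L^2$ with its own constituent. For small $\delta$ this exceeds the success threshold $0.99$ used in [2].

**Corollary.** Fix $\delta\le\delta_0$, and take $\bar\lambda=\delta L^{-3/2}$, $H\in[0,\varepsilon]$ and $t_a=(a-1)\tau$. Whenever

$$L\le K\le\delta^5\,\frac{N}{L^{3+w}},$$

the network disentangles $h^S$ within $CL^3N$ sweeps, with probability tending to one as $N\to\infty$. Thus $L$ may be of order $N^{1/5}$ for $w=1$, and of order $N^{1/4}$ for $w=0$. At fixed $L$, the failure probability is exponentially small in $N$, and the disentangled state lasts for an exponentially long time.

*Proof.* The stated bound on $K$ is the last condition in (2.4). It forces $L\le N^{1/(4+w)}$, so $\varepsilon^2N=\delta^4N/L^{3+w}\ge\delta^4N^{1/5}$. Apply the theorem with $t_{\max}=L\tau$ or, at fixed $L$ and large $N$, with $t_{\max}=e^{c\varepsilon^2N/2}$. ∎

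The repulsion is weak, but it cannot be dropped.

**Proposition.** Let $\lambda=0$. For any patterns, input, field and $\tau$, the probability that some enumeration of $S$ satisfies $|m^a(t_a+\tau)-m_*e_{\mu_a}|\le m_*/2$ for all $a$ is at most $L!/L^L$.

*Proof.* The vectors $m^a(t_a+\tau)$ are independent and identically distributed. Let $q_\mu$ be the probability of the ball of radius $m_*/2$ around $m_*e_\mu$. These balls are disjoint, so $\sum_\mu q_\mu\le1$. The probability in question is $L!\prod_{\mu\in S}q_\mu\le L!/L^L$. ∎

The theorem also covers corrupted inputs. If each bit of $h^S$ is flipped independently with probability $f<1/2$, the argument of App. B shows that the result is balanced with high probability, with $r=(1-2f)/2$.

No central scheduler is needed either. If the layers choose their onsets independently and uniformly in $[0,NL^2\tau]$, all gaps are at least $\tau$ with probability at least $1-1/N$.

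### 4.1 Stability analysis for the newest layer

Suppose that the earlier layers occupy a set $O\subsetneq S$ of constituents. As we check in Sec. 4.3, the newest layer then feels an almost static field

$$\varphi=-\alpha\mathbf 1_S-\lambda m_*\mathbf 1_O,\qquad 0\le\alpha\le\bar\lambda. \tag{4.3}$$

We therefore consider continuous, piecewise $C^1$ paths $z(s)$ satisfying

$$\dot z=-z+F(z)+\varphi+\eta,\qquad |\eta(s)|\le\frac{\lambda m_*}2,\qquad |z(0)-p\mathbf 1_S-\varphi|\le\frac{\lambda m_*}2, \tag{4.4}$$

with $p$ as in (2.5). The error $\eta$ is otherwise arbitrary.

Put $\theta=\min(\rho,\sqrt{c_1}/3)$ and $M(s)=\max_{\mu\in S}z_\mu(s)$. Call $\mu\in S$ a *contender* at time $s$ if $z_\mu(s)>(1-\theta)M(s)$.

**Lemma 4.** There are $s_0>0$ and $c_0\in(0,1)$, depending only on $\beta$ and $r$, such that the following hold with $M_0=c_0/\sqrt L$, for as long as (4.4) is satisfied.

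(a) For $s\ge s_0$ we have $|z|\le m_*+\rho/4$ and $M\ge M_0$, and the set of contenders can only shrink.

(b) Suppose that $\mu$ is the only contender at some time $s_1\ge s_0$. Then $\mu\notin O$, and $|z(s)-m_*e_\mu|\le\rho/2$ for some $s\in[s_1,\,s_1+CL\log(2L)]$.

### 4.2 Instability of ties in the high-load regime

Lemma 4 does not ensure that a single contender ever remains, since the error $\eta$ could maintain a tie forever. To exclude this we return to the neurons. For $\mu\ne\nu$ define

$$Z_{\mu\nu}=\Big\{z:\ |z|\le m_*+\tfrac\rho4,\ \ \min(z_\mu,z_\nu)\ge\tfrac{M_0}2,\ \ |z_\mu-z_\nu|\le2\theta\min(z_\mu,z_\nu)\Big\}.$$

Let $A^a_{\mu\nu}$ be the set of configurations of layers $1,\dots,a$ for which

$$\operatorname{dist}(u^a,Z_{\mu\nu})\le\theta M_0/16,\qquad |\psi^a_\mu|\le3\bar\lambda,\qquad|\psi^a_\nu|\le3\bar\lambda.$$

**Lemma 5.** Fix patterns in $\mathcal G$. Run layers $1,\dots,a$ from any configuration, while the other layers wait. The probability of remaining in $A^a_{\mu\nu}$ throughout a time $s$ is at most $\exp(CLN-cs/L)$.

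### 4.3 Checking disentanglement: proof of the theorem

Fix patterns in $\mathcal G$. Part (i) is contained in Lemma 2.

Choose the constant in $\tau=CL^2N$ so large that $\tau>2s_0$ and the bound of Lemma 5 at $s=\tau/2$ is at most $e^{-LN}$. By the Markov property and a union bound, the following holds except with probability $L^3e^{-LN}\le Ce^{-N}$:

$$\text{for no }a\text{ and no }\mu\ne\nu\text{ in }S\text{ does the system stay in }A^a_{\mu\nu}\text{ throughout }[t_a+s_0,\ t_a+s_0+\tau/2]. \tag{4.5}$$

We work on the event where (3.5) and (4.5) both hold. It has the required probability, and the rest of the argument is deterministic.

Put $R=20\bar\lambda\sqrt L/\omega$, so that $LR\le C\delta$, and set $t_{L+1}=t_{\max}$. We assume inductively that there are distinct $\mu_1,\dots,\mu_{a-1}\in S$ such that, at time $t_a$,

$$|x^b-m_*e_{\mu_b}|\le R\qquad(b<a). \tag{4.6}$$

Take $O=\{\mu_1,\dots,\mu_{a-1}\}$ and $\alpha=w\lambda(L-a)p\le\bar\lambda$ in (4.3). Then $|\varphi|\le2\bar\lambda\sqrt L$. We follow the system from $t_a$ to $t_{a+1}$.

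*Earlier layers stay in place.* While (4.6) holds, (2.5) and (3.5) give

$$|\psi^a-\varphi|\le\lambda L(R+\varepsilon)\le C\delta\lambda. \tag{4.7}$$

Since $\psi^b=\psi^a+\lambda(m^b-m^a)$, we get $|\psi^b|\le6\bar\lambda\sqrt L$ for all $b\le a$. By (3.4) and Lemma 1(a),

$$|\dot x^b+x^b-F(x^b)|\le\beta(6\bar\lambda\sqrt L+\varepsilon)+5\varepsilon\le\omega R/2.$$

By Lemma 1(b), for any $b\le a$ and any $\mu$, the distance $d=|x^b-m_*e_\mu|$ therefore satisfies

$$\dot d\le-\omega d/2\qquad\text{whenever }R\le d\le\rho. \tag{4.8}$$

So none of the inequalities (4.6) can be the first to fail. Hence (4.6)–(4.8) hold until $t_{a+1}$.

*The newest layer selects a new constituent.* Put $z(s)=x^a(t_a+s)+\varphi$. By (3.5) and (4.7), $|u^a-z|\le C\delta\lambda$. Together with (3.4) and (2.5), this shows that $z$ satisfies (4.4).

Suppose that there are two contenders $\mu,\nu$ at time $s_1=s_0+\tau/2$. By Lemma 4(a), both are contenders throughout $[s_0,s_1]$, so $z\in Z_{\mu\nu}$ on that interval. Also $|u^a-z|\le\theta M_0/16$, and every coordinate of $\psi^a$ has modulus at most $3\bar\lambda$ by (4.7). This contradicts (4.5).

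Hence there is a single contender $\mu_a$. By Lemma 4(b), $\mu_a\notin O$, and $x^a$ comes within $\rho/2+|\varphi|<\rho$ of $m_*e_{\mu_a}$. By (4.8), this distance falls to at most $R$ within a further time $C\log N$, because $R\ge\lambda\ge N^{-1/2}$. It then stays at most $R$.

The total time is at most $s_0+\tau/2+CL\log(2L)+C\log N$, which is at most $\tau$ if the constant in $\tau$ is large enough. This completes the induction, and (3.5) gives (4.1).

*Read-out.* For $t\ge t_a+\tau$, the bounds above give $|u^a-m_*e_{\mu_a}|\le C\bar\lambda\sqrt L$. Since $\gamma+H\le m_*/2$, every site counted in (4.2) satisfies $|\xi_i\cdot(u^a-m_*e_{\mu_a})|\ge m_*/2$. By (3.1) there are at most $CN\bar\lambda^2L$ such sites. ∎

## 5 Conclusions

With staggered onsets, the pairwise network of [2] disentangles mixtures of any fixed size at a positive load, and mixtures of polynomial size at a smaller load. Thermal noise breaks the ties among the constituents. The repulsion only has to keep the retrieved ones behind the others, so a strength of order $\sqrt{K/N}$ is sufficient for this purpose.

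We have not optimized the constants, and the load they give is small. There is thus no conflict with the failure observed at $K/N=0.4$ in [6]. We do not know whether the powers of $L$ are optimal, or whether the time can be made logarithmic at positive load. It also remains open whether simultaneous onsets can achieve the same reliability for large $L$.

## A Properties of the mean-field map

We prove Lemma 1. The function $y\mapsto\tanh^2\sqrt y$ is concave, since its derivative $\operatorname{sech}^2(\sqrt y)\tanh(\sqrt y)/\sqrt y$ decreases. Hence, for any random variable $Y$,

$$\mathbb E\tanh^2Y\le\tanh^2\sqrt{\mathbb EY^2}. \tag{A.1}$$

**(a)** We have $DF(z)=\beta\,\mathbb E[\xi\xi^{\mathsf T}\operatorname{sech}^2(\beta\xi\cdot z)]$, so $0\preceq DF\preceq\beta I$. The bound on $|F|$ follows from Cauchy–Schwarz and (A.1). Averaging over $\xi^\mu$ gives $F_\mu=\chi_\mu z_\mu$ with

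$$\chi_\mu(z)=\beta\,\mathbb E\operatorname{sech}^2\Big(\beta Uz_\mu+\beta\sum_{\nu\ne\mu}\xi^\nu z_\nu\Big),$$

where $U$ is independent and uniform on $[-1,1]$. Expand to second order in the centered sum and use $|(\operatorname{sech}^2)''|\le2$. This gives the first lower bound. The second follows from $\tanh(y)/y\ge1-y^2/3$.

**(b)** The fixed-point identity is immediate. Also $DF(m_*e_\mu)=\beta(1-m_*^2)I$, and $\beta(1-m_*^2)<1$ by strict concavity of $\tanh$ on $(0,\infty)$. For a unit vector $v$ we have $\mathbb E(\xi\cdot v)^4\le3$, so

$$|v\cdot(DF(z)-DF(z'))v|\le\beta^2\,\mathbb E\big[(\xi\cdot v)^2|\xi\cdot(z-z')|\big]\le\sqrt3\,\beta^2|z-z'|.$$

This proves (b) for small $\omega$ and $\rho$. By (2.3) we can also arrange that

$$q:=\tanh^2(\beta(m_*+\rho))<1/3,$$

which implies $m_*+\rho<1$. Set $c_1=\frac23\beta^3(1-q)(1-3q)$, and note that $\frac23\beta^3<1$.

**(c) and (d)** Each $\chi_\mu$ is continuous and even in every coordinate. So we may take $\mu\ne\nu$ and $x=z_\mu\ge y=z_\nu>0$. Put

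$$X=\sum_{j\ne\mu,\nu}\xi^jz_j,\qquad G(s)=\mathbb E\tanh(\beta(s+X)),\qquad\Gamma(s)=\frac{G(s)}s=\int_0^1G'(ts)\,dt.$$

The function $G$ is odd. Averaging over $\xi^\mu$ and $\xi^\nu$ gives

$$F_\mu\pm F_\nu=G(x\pm y),\qquad v_{\mu\nu}\cdot DF\,v_{\mu\nu}=G'(x-y). \tag{A.2}$$

Since $G''(0)=0$, integration by parts yields

$$\Gamma'(s)=\int_0^1tG''(ts)\,dt=\frac s3\,\mathbb E\,G'''(U's),$$

where $U'$ is independent of $X$ and has density $\frac32(1-t^2)$ on $[0,1]$. Note that $\mathbb E(U')^2=1/5$.

Let $0\le s\le x+y$. Then $\mathbb E(U's+X)^2=s^2/5+\mathbb EX^2\le|z|^2$. By (A.1), the variable $Q=\tanh^2(\beta(U's+X))$ has mean at most $q$. Using $-\tanh'''=2-8\tanh^2+6\tanh^4$ and Jensen's inequality, we find

$$-\Gamma'(s)=\frac{s\beta^3}3\,\mathbb E[2-8Q+6Q^2]\ge\frac{2s\beta^3}3(1-\mathbb EQ)(1-3\mathbb EQ)\ge c_1s.$$

Integrating from $x-y$ to $x+y$ gives

$$\Gamma(x-y)-\Gamma(x+y)\ge2c_1xy. \tag{A.3}$$

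By (A.2),

$$\chi_\mu-\chi_\nu=\frac{x^2-y^2}{2xy}\,\big[\Gamma(x-y)-\Gamma(x+y)\big],$$

which proves (c). Finally, $|\tanh'''|\le2$ implies $G'(s)=\Gamma(s)+s\Gamma'(s)\ge\Gamma(s)-s^2$. Taking $s=x-y$ and using (A.2) and (A.3) proves (d). ∎

## B Control of the quenched and thermal noise

We use standard facts on nets and on sub-Gaussian and sub-exponential variables [14, Chs. 2 and 4]. A ball of radius $\ell$ in $\mathbb R^d$ has an $s$-net with at most $(1+2\ell/s)^d$ points. The sub-exponential norm $\|\cdot\|_{\psi_1}$ of a product is at most the product of the sub-Gaussian norms of its factors. Bernstein's inequality states that the mean of $N$ independent copies of $Q$ is within $C\|Q\|_{\psi_1}(\sqrt{y/N}+y/N)$ of $\mathbb EQ$, except with probability $2e^{-y}$.

**Proof of Lemma 2.** Let $Q_\zeta(\xi)$ depend continuously on a parameter $\zeta$ in the ball of radius $4$ in $\mathbb R^d$, where $d\le2K$. Suppose that

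$$\|Q_0\|_{\psi_1}\le C,\qquad\|Q_\zeta-Q_{\zeta'}\|_{\psi_1}\le C|\zeta-\zeta'|.$$

Take nets of mesh $4\cdot2^{-k}$, starting from $\{0\}$ at $k=0$, and link each point to a nearest point of the preceding net. Level $k$ has at most $e^{CKk}$ links, and each increment has norm at most $C2^{-k}$. Apply Bernstein's inequality with $y=C(k+1)(K+y')$ to $Q_0$ and to all these increments. Summing over $k$ gives

$$\sup_\zeta\Big|\frac1N\sum_iQ_\zeta(\xi_i)-\mathbb EQ_\zeta\Big|\le C\Big(\sqrt{\frac{K+y'}N}+\frac{K+y'}N\Big),$$

except with probability $Ce^{-y'}$. For $y'=c\varepsilon^2N$, the right side is at most $\varepsilon$ by (2.4).

The sub-Gaussian norm of $\xi\cdot v$ is at most $C|v|$. So the hypotheses hold for the three families

$$(\xi\cdot v)^2,\qquad(\xi\cdot v)\tanh(\beta\xi\cdot z),\qquad\beta(\xi\cdot v_{\mu\nu})^2\operatorname{sech}^2(\beta\xi\cdot z).$$

This proves (3.1) and (3.2). The union bound over $K^2$ pairs is absorbed because $K\le\delta\varepsilon^2N$.

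Next let $\Sigma=\sum_{\mu\in S}\xi_1^\mu$. By symmetry, $\mathbb E\,m(h^S)=p\mathbf 1_S$ with $p=\mathbb E|\Sigma|/L$. Hölder's inequality gives

$$\sqrt{L/3}\le(\mathbb E\Sigma^2)^{3/2}(\mathbb E\Sigma^4)^{-1/2}\le\mathbb E|\Sigma|\le\sqrt L,$$

so $p$ lies in the range required by (2.5). For a unit vector $v$, the variables $(\xi_i\cdot v)h_i^S$ are independent and have bounded sub-Gaussian norm. Take a union bound over a $1/2$-net of the sphere and over all $S$. It shows that (2.5) holds for every $h^S$, except with probability $2\cdot10^Ke^{-c\varepsilon^2N}$. The factor $10^K$ is absorbed as before. ∎

**Proof of Lemma 3.** Fix a layer and drop its index. Let $y_i$ solve $\dot y_i=-y_i+\tanh(\beta\tilde h_i)$ with $y_i(t_a)=h_i$, and put $n_i=\sigma_i-y_i$. Then $|n_i|\le2$ and $m-x=N^{-1}\sum_i\xi_in_i$. Moreover,

$$n_i(t)=\int_{t_a}^te^{-(t-s)}d\mathcal M_i(s),\qquad \mathcal M_i(t)=\sigma_i(t)-h_i-\int_{t_a}^t\big(\tanh(\beta\tilde h_i)-\sigma_i\big)ds.$$

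The $\mathcal M_i$ are martingales. Their jumps have size $2$, occur at rate at most one, and are never simultaneous.

We claim that, for fixed $t$ and every $\zeta\in\mathbb R^N$,

$$\mathbb E\,e^{\zeta\cdot n(t)}\le e^{4|\zeta|^2}. \tag{B.1}$$

A coordinate with $|\zeta_i|>1$ contributes at most $2\zeta_i^2$ to $\zeta\cdot n$, deterministically. For the other coordinates use the exponential supermartingale of a compensated jump process. Since $e^y-1-y\le2y^2$ for $|y|\le2$, each contributes at most

$$\int_{t_a}^t8\zeta_i^2e^{-2(t-s)}ds\le4\zeta_i^2$$

to its compensator. This proves (B.1).

By (B.1) and (3.1), $\mathbb P(v\cdot(m-x)>y)\le e^{-Ny^2/32}$ for every unit vector $v$. A $1/2$-net then gives

$$\mathbb P\big(|m(t)-x(t)|>\varepsilon/2\big)\le5^Ke^{-\varepsilon^2N/512}.$$

Apply this on a time grid of mesh $\Delta=\varepsilon^2/1000$. In a given grid interval, at most $2\Delta N$ neurons of the layer are resampled, except with probability $e^{-\Delta N/3}$. By (3.3), $m$ then moves by at most $4\sqrt\Delta$, and $x$ moves by at most $3\Delta$. The sum of these is less than $\varepsilon/2$.

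There are at most $CNt_{\max}$ intervals per layer, because $\varepsilon^2N\ge1$. A union bound over the intervals and the $L\le K$ layers finishes the proof. ∎

## C Calculations for the stability analysis

We prove Lemma 4. From (4.3) and (4.4),

$$|\varphi_\mu+\eta_\mu|\le3\bar\lambda,\qquad|(\varphi+\eta)_{S^c}|\le\bar\lambda,\qquad|\varphi+\eta|\le3\bar\lambda\sqrt L\le3\delta/L. \tag{C.1}$$

**Occupied patterns never lead.** Let $\mu\in S\setminus O$ and $\nu\in O$. Initially $z_\mu-z_\nu\ge\lambda m_*(1-1/\sqrt2)>0$. Whenever $z_\mu=z_\nu$ we have $F_\mu=F_\nu$, and so $\dot z_\mu-\dot z_\nu\ge\lambda m_*(1-1/\sqrt2)>0$. Therefore $z_\mu>z_\nu$ at all times, and the maximum $M$ is never attained in $O$.

**Initial transient.** By symmetry, the solution of $\dot y=-y+F(y)$ with $y(0)=p\mathbf 1_S$ has the form $p(s)\mathbf 1_S$. By Lemma 1(a),

$$p(s)\ge pe^{-s},\qquad\frac{d}{ds}|y|\le-|y|+\tanh(\beta|y|).$$

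Since $|y(0)|\le1$, there is $s_0=s_0(\beta)$ with $|y(s_0)|\le m_*+\rho/8$. Gronwall's inequality and (C.1) give $|z(s_0)-y(s_0)|\le C\delta/L$.

Choose $c_0\le re^{-s_0}/2$ so small that $\beta-2\beta^3c_0^2\ge(1+\beta)/2$. For small $\delta$, at time $s_0$ we then have

$$|z|\le m_*+\rho/4,\qquad M\ge M_0,\qquad\min_{\nu\in S}z_\nu\ge-M/2,\qquad|z_{S^c}|\le M/2. \tag{C.2}$$

**A ratio estimate.** Assume (C.2). Let $I$ be a set of indices such that $|z_\nu|\le(1-\theta)M$ for all $\nu\in I$, and suppose $z_I\ne0$. If $\mu$ attains $M$, Lemma 1(c) gives $\chi_\nu\le\chi_\mu-c_1\theta M^2$ for $\nu\in I$. Hence

$$\frac d{ds}|z_I|\le(\chi_\mu-1-c_1\theta M^2)|z_I|+|(\varphi+\eta)_I|,\qquad\dot M\ge(\chi_\mu-1)M-3\bar\lambda.$$

It follows that

$$\frac d{ds}\log\frac{|z_I|}M\le-c_1\theta M_0^2+\frac{|(\varphi+\eta)_I|}{|z_I|}+\frac{3\bar\lambda}{M_0}. \tag{C.3}$$

Suppose that $I$ is a single index or $I=S^c$, and that $|z_I|\ge M/2$. Then the right side is at most $-c_1\theta M_0^2+9\bar\lambda/M_0$. This is negative, because $\bar\lambda\le\delta c_0^{-3}M_0^3$.

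**Proof of (a).** We check that, whenever (C.2) holds with equality in one of its conditions, the derivative points strictly inwards.

- At $|z|=m_*+\rho/4$, the derivative of $|z|$ is at most $\tanh(\beta|z|)-|z|+3\delta<0$.
- At $M=M_0$ we have $|z|^2\le(L+\frac14)M_0^2\le2c_0^2$. Lemma 1(a) gives $\dot M\ge(\beta-1)M_0/2-3\bar\lambda>0$.
- At $z_\nu=-M/2$ or $|z_{S^c}|=M/2$, we apply (C.3).

So (C.2) holds for all $s\ge s_0$. At $z_\nu=(1-\theta)M$, (C.3) shows that $z_\nu/M$ strictly decreases. An index that is not a contender therefore never becomes one.

**Proof of (b).** From time $s_1$ on, $\mu$ is the only contender and $M=z_\mu$. In particular $\mu\notin O$. Put $Y=|z-z_\mu e_\mu|$ and

$$g_0=\frac{\tanh(\beta(m_*-\rho/4))}{m_*-\rho/4}-1>0.$$

Choose a constant $y_0\in(0,\rho/4]$ with $\beta^3y_0^2\le g_0/2$.

If $Y\ge y_0$, apply (C.3) to the set of all indices other than $\mu$. With (C.1), this gives

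$$\frac d{ds}\log\frac YM\le-\frac{c_1\theta c_0^2}L+\frac{C\delta}L\le-\frac cL.$$

If $Y\le y_0$ and $M\le m_*-\rho/4$, Lemma 1(a) gives

$$\frac d{ds}\log M\ge\frac{g_0}2-\frac{3\bar\lambda}{M_0}\ge\frac{g_0}4.$$

Thus $\log(\max(Y,y_0)/M)$ decreases at rate at least $c/L$ until both $Y\le y_0$ and $M\ge m_*-\rho/4$. This quantity lies between $\log y_0$ and $\log(1/M_0)$, so both conditions are met within time $CL\log(2L)$. At that time $M\le m_*+\rho/4$ as well, and hence $|z-m_*e_\mu|\le y_0+\rho/4\le\rho/2$. ∎

## D Spectrum of the dynamics restricted to a tie

We prove Lemma 5. Write $A=A^a_{\mu\nu}$ and $\kappa=c_1M_0^2/27$, so that $\kappa\le1$ is a constant multiple of $1/L$.

The dynamics of layers $1,\dots,a$ is reversible with respect to their Gibbs measure $\pi\propto e^{-\beta\mathcal H}$. Its Dirichlet form $\mathcal E(f)$ is the sum, over their neurons, of the expected variance of $f$ given all the other neurons. We will show that

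$$\mathcal E(f)\ge\frac\kappa{24}\,\mathbb E_\pi f^2\qquad\text{whenever }f=0\text{ outside }A. \tag{D.1}$$

This implies the lemma. Indeed, the semigroup $P_s^A$ killed on leaving $A$ then has norm at most $e^{-\kappa s/24}$ in $L^2(\pi)$. The survival probability from $\sigma$ therefore satisfies

$$P^A_s\mathbf 1_A(\sigma)\le\pi(\sigma)^{-1/2}e^{-\kappa s/24}.$$

Also $\pi(\sigma)\ge e^{-CLN}$, because $|\mathcal H|\le3LN$ on $\mathcal G$.

It suffices to prove (D.1) conditionally on all layers other than $a$, keeping only the terms of $\mathcal E$ that belong to layer $a$. From now on $\sigma$, $\pi$ and $\mathcal E$ refer to this conditional problem. The field $\psi=\psi^a$ is fixed. We may assume $|\psi_\mu|,|\psi_\nu|\le3\bar\lambda$, since otherwise $f$ vanishes.

**Step 1: an auxiliary Gaussian field.** With $u=m(\sigma)+\psi$, we have $\pi(\sigma)\propto\exp(\beta N|u|^2/2+\beta Hh\cdot\sigma)$. Given $\sigma$, let $z$ be Gaussian with mean $u$ and covariance $(\beta N)^{-1}I$.

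Given $z$, the spins are then independent, with means $\tanh(\beta(\xi_i\cdot z+Hh_i))$. The marginal density of $z$ is proportional to $e^{-V}$, where

$$V(z)=\frac{\beta N}2|z-\psi|^2-\sum_i\log\cosh\big(\beta(\xi_i\cdot z+Hh_i)\big).$$

The Efron–Stein inequality bounds the variance under a product measure by the sum of the expected single-site variances. Removing a conditioning can only increase an expected variance. Hence

$$\mathbb E\operatorname{Var}(f\mid z)\le\sum_i\mathbb E\operatorname{Var}\big(f\mid z,(\sigma_j)_{j\ne i}\big)\le\mathcal E(f). \tag{D.2}$$

Let $g(z)=\mathbb E[f\mid z]$, and let $\partial_\pm$ be the derivative along $v_\pm=(e_\mu\pm e_\nu)/\sqrt2$. Then

$$\partial_\pm g=\beta\operatorname{Cov}\Big(f,\ \sum_i(\xi_i\cdot v_\pm)\sigma_i\ \Big|\ z\Big).$$

Since $(\xi_i\cdot v_+)^2+(\xi_i\cdot v_-)^2=2$, Cauchy–Schwarz and (D.2) give

$$\mathbb E\big[(\partial_-g)^2+(\partial_+g)^2\big]\le2\beta^2N\,\mathcal E(f). \tag{D.3}$$

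**Step 2: the ground-state transformation.** For either derivative $\partial$, expand $\mathbb E(\partial g-\frac12g\,\partial V)^2\ge0$ and integrate by parts. There are no boundary terms, as $g$ is bounded and $e^{-V}$ has Gaussian tails. We obtain

$$\mathbb E(\partial g)^2\ge\mathbb E\Big[g^2\Big(\tfrac14(\partial V)^2-\tfrac12\partial^2V\Big)\Big].$$

Use this inequality with weight $1$ for $\partial_-$ and weight $\kappa/2$ for $\partial_+$. By (D.3),

$$\mathbb E[Wg^2]\le2\beta\,\mathcal E(f),\qquad W:=\frac1{\beta N}\Big(-\frac12\partial_-^2V+\frac\kappa8(\partial_+V)^2-\frac\kappa4\partial_+^2V\Big). \tag{D.4}$$

Since $\partial_\pm^2V\le\beta N$, we have $W\ge-1$ everywhere.

**Step 3: $W$ is positive near a tie.** Let $B=\{z:\operatorname{dist}(z,Z_{\mu\nu})\le\theta M_0/8\}$. For $z\in B$,

$$|z|\le m_*+\rho,\qquad\min(z_\mu,z_\nu)\ge M_0/3,\qquad|z_\mu-z_\nu|\le3\theta\min(z_\mu,z_\nu).$$

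As $9\theta^2\le c_1$, it follows that

$$2c_1z_\mu z_\nu-(z_\mu-z_\nu)^2\ge c_1z_\mu z_\nu\ge3\kappa.$$

Put $\Lambda=1-(F_\mu+F_\nu)/(z_\mu+z_\nu)$. The field $H\le\varepsilon$ changes $\partial_-^2V/(\beta N)$ by at most $3\varepsilon$, and $\partial_+V/(\beta N)$ by at most $2\varepsilon$. Lemma 1(d) and (3.2) therefore give

$$-\frac{\partial_-^2V}{\beta N}\ge3\kappa-\Lambda-4\varepsilon\ge2\kappa-\Lambda,\qquad\frac{\partial_+V}{\beta N}\ge\frac{z_\mu+z_\nu}{\sqrt2}\,\Lambda-8\bar\lambda. \tag{D.5}$$

In particular,

$$W\ge\frac{3\kappa}4-\frac\Lambda2+\frac{\kappa(\partial_+V)^2}{8\beta N}. \tag{D.6}$$

If $\Lambda\le\kappa$, this is at least $\kappa/4$.

Suppose instead that $\Lambda>\kappa$. For small $\delta$ we have $8\bar\lambda\le\kappa M_0/5$, so (D.5) gives $\partial_+V\ge\beta NM_0\Lambda/4$. The last term of (D.6) is then at least $N\kappa^2M_0^2\Lambda/128$. This exceeds $\Lambda/2$, because $\kappa^2M_0^2=cL^{-3}$, while (2.4) implies $N\ge L^4/\delta^5$.

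In both cases $W\ge\kappa/4$ on $B$.

**Step 4: conclusion.** If $f(\sigma)\ne0$, then $u$ is within $\theta M_0/16$ of $Z_{\mu\nu}$. Markov's inequality and $\gamma\le\delta^5L^{-3}$ give

$$\mathbb P(z\notin B\mid\sigma)\le\frac{256\,\gamma}{\beta\theta^2M_0^2}\le\frac\kappa{16}.$$

By Jensen's inequality, $\mathbb E[g^2;z\notin B]\le\frac\kappa{16}\mathbb Ef^2$. By (D.2), $\mathbb Eg^2\ge\mathbb Ef^2-\mathcal E(f)$. Inserting these bounds in (D.4), we get

$$2\beta\,\mathcal E(f)\ge\frac\kappa4\big(\mathbb Ef^2-\mathcal E(f)\big)-\Big(1+\frac\kappa4\Big)\frac\kappa{16}\,\mathbb Ef^2\ge\frac\kappa8\,\mathbb Ef^2-\frac14\,\mathcal E(f).$$

Since $2\beta+\frac14\le3$, this proves (D.1). ∎

## References

[1] P. W. Anderson, More is different, *Science* 177 (1972) 393–396.

[2] E. Agliari, A. Alessandrelli, A. Barra, M. S. Centonze, F. Ricci-Tersenghi, Networks of Hebbian networks: more is different, arXiv:2501.16789.

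[3] J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, *Proc. Natl. Acad. Sci. USA* 79 (1982) 2554–2558.

[4] E. Agliari, A. Alessandrelli, P. Duarte Mourão, A. Fachechi, Multi-channel pattern reconstruction through $L$-directional associative memories, arXiv:2503.06274.

[5] E. Agliari, A. Lepre, E. Roscani, Classifications in modular restricted Boltzmann machines, arXiv:2610.08612.

[6] E. Agliari, A. Alessandrelli, A. Barra, A. Fachechi, Dense auto-hetero associative memories applied to noisy communication channels, arXiv:2609.32605.

[7] V. Gayrard, Mixed memories in Hopfield networks, arXiv:2504.04879.

[8] F. Camilli, M. Mézard, Matrix factorization with neural networks, *Phys. Rev. E* 107 (2023) 064308.

[9] D. J. Amit, H. Gutfreund, H. Sompolinsky, Spin-glass models of neural networks, *Phys. Rev. A* 32 (1985) 1007–1018.

[10] A. Bovier, V. Gayrard, The retrieval phase of the Hopfield model: a rigorous analysis of the overlap distribution, *Probab. Theory Relat. Fields* 107 (1997) 61–98.

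[11] R. Bauerschmidt, T. Bodineau, A very simple proof of the LSI for high temperature spin systems, *J. Funct. Anal.* 276 (2019) 2582–2588.

[12] G. Menz, A. Schlichting, Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape, *Ann. Probab.* 42 (2014) 1809–1884.

[13] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu, Locally stationary distributions: a framework for analyzing slow-mixing Markov chains, FOCS 2024.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
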